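# Exact Sampling Conditions for the Consistency of Functional Learning Methods Based on Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rossi and Villa-Vialaneix proved that a consistent multivariate learning scheme, applied to smoothing spline derivatives of sampled curves, reaches the Bayes risk of the underlying functional problem. Their curves are noiseless and share a quasi-uniform grid, and the sample size tends to infinity before the grid is refined. This paper replaces these hypotheses by necessary and sufficient conditions. Each curve has its own grid and noise level, and there is a single limit. When the conditions hold, every consistent multivariate scheme reaches the Bayes risk after a suitable preprocessing. When they fail, no rule is consistent. The conditions take three forms, depending on the noise and on the tails of the curves. For Gaussian noise, the admissible ratio of noise variance to grid size jumps from $o(\log n)$ to $n^{o(1)}$ exactly when the tails satisfy Carleman's condition.

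## 1. Introduction

Spectra and other functional predictors are recorded at finitely many points, often with errors. It is common to smooth them, differentiate them and pass the result to a multivariate learning method. One would like to know when this can predict a response $Y$ as well as the best function of the complete curve $X$, whose risk is denoted by $L^*$.

For exactly observed inputs, universally consistent classifiers exist in separable Hilbert spaces (Biau et al., 2005) and in all separable metric spaces (Hanneke et al., 2021). For sampled inputs, Theorem 3 of Rossi and Villa-Vialaneix (2011) shows that any consistent multivariate scheme, applied to spline derivatives, satisfies
$$\lim_{d\to\infty}\lim_{n\to\infty}L(\phi_{n,\tau_d})=L^*.$$
There, the $n$ curves are observed without noise on a common quasi-uniform grid $\tau_d$. The grids must be nested, except in classification under a moment condition. Later work gives sufficient conditions for transferring consistency from complete to sampled curves (Forzani et al., 2016). Rates are known for linear models (Yan and Yao, 2026), under smoothness and margin assumptions (Wang et al., 2026), and for measurement error in Banach spaces (Guha Niyogi and Dey, 2026).

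We ask exactly which grids and noise levels allow $L^*$ to be reached when nothing is assumed about $\mathbb E(Y|X)$. There are two difficulties. First, the law of the observations changes with $n$ and from curve to curve, whereas the consistency of a multivariate scheme concerns one fixed law. Second, a learning set can be informative even when none of its curves can be reconstructed.

Theorem 1 answers the question for arbitrary curve-specific grids. As an illustration, suppose that the training curves have $N_n$ equispaced points and noise level $\sigma_n$, and that the curve to be labelled is measured accurately. Put $v_n=\sigma_n^2/N_n$. A consistent classifier exists if and only if $N_n\to\infty$ and the condition in Table 1 holds.

| Noise | Tails satisfying Carleman's condition | All laws |
|---|---|---|
| Gaussian | $\log(1+v_n)=o(\log n)$ | $v_n=o(\log n)$ |
| independent, unknown law | $\log(1+v_n)=o(\log n)$ | $v_n\to0$ |
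| correlated, unknown law | $v_n\to0$ | $v_n\to0$ |

*Table 1. Exact thresholds for equispaced grids (Corollary 1).*

The closest earlier threshold is Theorem 3.3 of Delaigle and Meister (2008). They show that a scalar density can be consistently estimated under Gaussian errors of variances $\sigma_{n,i}^2$ exactly when $\sum_i e^{-c\sigma_{n,i}^2}\to\infty$ for all $c>0$; see Delaigle and Meister (2007) for regression. The upper right entry of Table 1 is a functional counterpart, and its proof borrows their weighting and their band-limited alternatives. Products of independent noisy copies were used as unbiased estimates by Cesa-Bianchi et al. (2010). Moment matching is a standard source of lower bounds (see, e.g., Wu and Yang, 2020). To our knowledge, the characterization for functional sampling designs, the dichotomy at Carleman's condition and the thresholds for unknown noise are new.

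Section 2 describes the model, and Section 3 the representation of the curves. Section 4 gives the approximation results from which the rule of Section 5 is built. Section 6 treats two standard designs. Proofs are collected in Section 8.

## 2. Setup and notations

### 2.1. Consistent classifiers and regression functions

The predictor $X$ takes values in the Sobolev space $\mathcal H^m$ on $[0,1]$, with $m\ge1$. We scale its norm so that
$$|x(t)|\le\|x\|,\qquad |x(t)-x(s)|\le\|x\|\,|t-s|^{1/2}.\tag{1}$$
In classification, $Y\in\{-1,1\}$ and the loss is the misclassification indicator. In regression, $\mathbb EY^2<\infty$ and the loss is the squared error.

Let $(X_i,Y_i)_{0\le i\le n}$ be independent with law $P$. Index $0$ denotes the *query*, whose response is to be predicted. Curve $i$ has a known, deterministic, finite grid $\tau_{n,i}\subset[0,1]$ and a known noise level $\sigma_{n,i}\ge0$. We observe
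$$Z_i=(X_i(t)+e_{i,t})_{t\in\tau_{n,i}}.$$
The triples $(X_i,Y_i,e_i)$ are independent. Given $(X_i,Y_i)$, the vector $e_i$ is centred, and its law depends only on $n$, $i$ and $X_i$. We consider three models for this conditional law, each contained in the preceding one:

- *correlated noise*: the covariance matrix is at most $\sigma_{n,i}^2\mathrm{Id}$;
- *independent noise*: in addition, the coordinates are independent;
- *Gaussian noise*: the law is $\mathcal N(0,\sigma_{n,i}^2\mathrm{Id})$.

A *rule* is a sequence of possibly randomized predictions $\phi_n$, computed from $(Z_i,Y_i)_{1\le i\le n}$ and $Z_0$. Its expected loss is $L(\phi_n)$. With $\eta(x)=\mathbb E(Y|X=x)$,
$$L(\phi_n)-L^*=\begin{cases}\mathbb E\big[|\eta(X_0)|\,\mathbf 1\{\phi_n\,\eta(X_0)<0\}\big]&\text{in classification},\\ \mathbb E(\phi_n-\eta(X_0))^2&\text{in regression}.\end{cases}\tag{2}$$
The rule is *consistent* on a class of laws if $L(\phi_n)\to L^*$ for every law in the class and every noise allowed by the model.

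A *consistent multivariate scheme* $\psi$ is a method whose expected risk tends to the Bayes risk for i.i.d. data from any fixed law on $\mathbb R^p\times\mathbb R$ with a response as above, for any $p$. Nearest neighbor rules are an example.

### 2.2. Tail assumption

Let $a=(a_r)_{r\ge1}$ be a nondecreasing sequence in $[1,\infty]$. The class $\mathcal P_a$ consists of the laws for which there is a finite $R>0$ such that
$$(\mathbb E\|X\|^r)^{1/r}\le Ra_r\qquad\text{for all integers }r\ge1.\tag{3}$$
We call $a$ *light* if it satisfies Carleman's condition $\sum_r1/a_r=\infty$, and *heavy* otherwise. Bounded curves ($a_r=1$) and curves with an exponential moment ($a_r=r$) give light classes. The class of all laws ($a_r=\infty$) is heavy.

**Assumption (A1).** The problem is classification, or regression with $|Y|\le1$, or regression with $\mathbb EY^2<\infty$ and $a_1<\infty$.

Proposition 2 shows that some such restriction is needed. Theorem 2 removes it when all curves are measured in the same way.

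### 2.3. Sampling assumptions

Partition $[0,1]$ into $k$ intervals $I_{k,1},\dots,I_{k,k}$ of equal length, called the *$k$-cells*. Define
$$v_{n,i}(k)=\frac{\sigma_{n,i}^2}{\min_j\#(\tau_{n,i}\cap I_{k,j})},$$
with $v_{n,i}(k)=\infty$ if some cell contains no grid point, even when $\sigma_{n,i}=0$. This number bounds the noise variance of every cell average.

We distinguish three cases, each with weights $w_c$ indexed by $c>0$. In all of them $w_c(\infty)=0$.

| Case | Noise | Tails | $w_c(v)$ |
|---|---|---|---|
| 1 | correlated | any $a$ | $\mathbf 1\{cv\le1\}$ |
| 2 | Gaussian | heavy | $e^{-cv}$ |
| 3 | Gaussian or independent | light | $(1+v)^{-c}$ |

**Assumption (A2).** For every $k$, $v_{n,0}(k)\to0$ as $n\to\infty$.

**Assumption (A3).** For every $k$ and every $c>0$, $\sum_{i=1}^nw_c(v_{n,i}(k))\to\infty$ as $n\to\infty$.

## 3. Smoothing splines and rounded curves

Fix a level $k\ge m$. The objects in this section depend on $k$, although the notation mostly omits it. Let $s_j$ be the midpoint of $I_{k,j}$, and write $x^{[k]}=(x(s_j))_{j\le k}$. Set
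$$\epsilon=k^{-3},\qquad R=k^3,\qquad\gamma=k^{-11}/4,\qquad\rho=P(\|X\|>R).$$
Set $B=1$ in classification and in regression with $|Y|\le1$, and $B=k$ otherwise.

### 3.1. Differentiation operator

For $z\in\mathbb R^k$, let $\widehat z$ be the smoothing spline of order $m$ on the grid $(s_j)$, with any parameter $\lambda>0$. By Corollary 2 of Rossi and Villa-Vialaneix (2011), there is an invertible matrix $\mathbf Q$ such that
$$|\mathbf Qz|_2^2=\int_0^1(D^m\widehat z)^2+\sum_{l<m}(D^l\widehat z(0))^2.$$
A Euclidean method applied to $\mathbf Qz$ therefore works on the $m$-th derivative of the spline and on its boundary values. Our proofs use only the invertibility of $\mathbf Q$.

### 3.2. Rounding

To round $z\in\mathbb R^k$, first clip each coordinate to $[-k,k]$. Then move the coordinates independently to one of their two neighbors in $k^{-1}\mathbb Z$, with the probabilities that preserve the mean. Let $G(z)$ be the law of the result.

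In classification, put $[y]=y$. In regression, let $[y]$ be a point of $k^{-1}\mathbb Z\cap[-B,B]$ nearest to $y$. Then $\Gamma(z,y)=G(z)\otimes\delta_{[y]}$ is a probability vector on a finite set $\mathcal F$. The law of one rounded coordinate is $2k$-Lipschitz in $\ell^1$, so
$$\|\Gamma(z,y)-\Gamma(z',y)\|_1\le\min(2,\,2k^2|z-z'|_\infty).\tag{4}$$
The law of the rounded noiseless pair is
$$\mu=\mathbb E\,\Gamma(X^{[k]},Y).$$

### 3.3. Local averages

Let $K$ be a multiple of $k$ with $v_{n,i}(K)<\infty$. The $j$-th coordinate of $\bar Z_i\in\mathbb R^k$ is the average of the measurements of curve $i$ in the $K$-cell containing $s_j$. Define $\bar X_i$ in the same way without noise. By (1) and the covariance bound,
$$|\bar X_i-X_i^{[k]}|_\infty\le\|X_i\|K^{-1/2},\qquad\mathbb E|\bar Z_i-\bar X_i|_\infty\le\sqrt{k\,v_{n,i}(K)}.\tag{5}$$
If $K\ge4k^{16}$ and $v_{n,i}(K)\le\gamma$, then (4) and (5) give
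$$\|\mathbb E\,\Gamma(\bar Z_i,Y_i)-\mu\|_1\le2\epsilon+2\rho.\tag{6}$$

## 4. Approximation results

### 4.1. Approximation of the rounded law

The law $\mu$ can be estimated even when no training curve is accurate enough for (6).

**Proposition 1.** *In each of Cases 1–3 and for each $k\ge m$, there are a multiple $K\ge4k^{16}$ of $k$, constants $c,M>0$ and an estimator $\tilde\mu$ based on the learning set such that*
$$\sum_{i=1}^nw_c(v_{n,i}(K))\ge M\quad\Longrightarrow\quad\mathbb E\|\tilde\mu-\mu\|_1\le3\epsilon+2\rho.$$
*This holds for every $P$ in Cases 1 and 2, and for every $P$ satisfying (3) with $R=k^3$ in Case 3. The numbers $K,c,M$ depend neither on $P$ nor on the grids or the noise.*

It matters that the coefficient of $\rho$ does not grow with $k$, because $\rho$ may tend to zero arbitrarily slowly.

### 4.2. Bayes risk approximation

The next lemma is essentially known: see Faragó and Györfi (1975) for classification and Shikhman (2026) for conditional expectations. We include the short proof.

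**Lemma 1.** *Let $V_n$ be conditionally independent of $Y$ given $X$. Suppose that $\|r_n(V_n)-X\|_{L^2[0,1]}\to0$ in probability for some measurable maps $r_n$. Then the Bayes risk of $(V_n,Y)$ tends to $L^*$.*

## 5. General consistent functional classifiers and regression functions

### 5.1. Definition of the rule

Let $\psi$ be a consistent multivariate scheme. For each level $k$, fix a finite $\epsilon$-net $\mathcal N$, for the $\ell^1$ norm, of the probability vectors on $\mathcal F$. Write $L^*(\nu)$ for the Bayes risk of such a vector $\nu$.

Choose an integer $J$ with the following property. For every $\nu\in\mathcal N$, the scheme $\psi$ trained on $J$ independent copies of $(\mathbf QW,T)$, where $(W,T)\sim\nu$, has expected risk at most $L^*(\nu)+\epsilon$. Such a $J$ exists because $\mathcal N$ is finite and $\mathbf Q$ is invertible.

The rule $\phi_n^\psi$ proceeds as follows.

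1. Take the largest level $k\in[m,n]$ whose constants satisfy $v_{n,0}(K)\le\gamma$ and $\sum_{i=1}^nw_c(v_{n,i}(K))\ge M$. If there is none, predict $1$.
2. Compute $\tilde\mu$, and let $\hat\mu$ be a nearest point of $\mathcal N$.
3. Draw $J$ independent pairs $(W,T)$ from $\hat\mu$ and train $\psi$ on the pairs $(\mathbf QW,T)$.
4. Round $\bar Z_0$ to obtain $W_0$, and return the prediction at $\mathbf QW_0$, clipped to $[-B,B]$.

### 5.2. Consistency results

**Theorem 1.** *Assume (A1). In each of Cases 1–3, the following are equivalent:*

1. *some rule is consistent on $\mathcal P_a$;*
2. *(A2) and (A3) hold;*
3. *for every consistent multivariate scheme $\psi$, the rule $\phi_n^\psi$ is consistent on $\mathcal P_a$.*

*Condition (A3) remains necessary if the rule is given the complete query curve $X_0$.*

We next return to the setting of Rossi and Villa-Vialaneix, with noise allowed. At stage $d$, all curves, including the query, share a grid $\tau_d$, a level $\sigma_d$ and a conditional noise law. Write $v_d(k)$ for the common value of $v_{n,i}(k)$. Their estimator $\phi_{n,\tau_d}$ applies $\psi$ directly to $(\mathbf Q_dZ_i,Y_i)$, where $\mathbf Q_d$ is the spline matrix of $\tau_d$. Any other invertible matrix may be used below.

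**Theorem 2.** *Fix a consistent multivariate scheme $\psi$ and one of the three noise models. Consider all laws, in classification or in regression with $\mathbb EY^2<\infty$. The following are equivalent:*

1. *$v_d(k)\to0$ as $d\to\infty$, for every $k$;*
2. *$\lim_d\lim_nL(\phi_{n,\tau_d})=L^*$ for every law and noise;*
3. *for every sequence $d_n\to\infty$, the Case 1 rule applied to data from stage $d_n$ satisfies $\lim_nL(\phi_n^\psi)=L^*$ for every law and noise.*

Without noise, the first condition says that the largest gap of $\tau_d$ tends to zero. This follows from the hypotheses of Rossi and Villa-Vialaneix, so Theorem 2 contains their theorem. Quasi-uniformity, nestedness, moments of $X$ and the condition $\lambda_d\to0$ are all unnecessary.

Cases 1–3 leave out independent noise with heavy tails. The next result settles this combination for the class of all laws and a common training design.

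**Theorem 3.** *Suppose that $\tau_{n,i}$ and $\sigma_{n,i}$ do not depend on $i\ge1$. Consider independent noise, in classification or in regression with $|Y|\le1$. A rule consistent on all laws exists if and only if (A2) holds and $v_{n,1}(k)\to0$ for every $k$.*

### 5.3. Discussion

The original estimator must be modified if a single limit is to hold for every $\psi$. Indeed, a scheme may ignore its data whenever the dimension exceeds the sample size and still be consistent. Step 3 avoids this by training $\psi$ on a simulated sample of sufficient size. One could also use the Bayes rule of $\hat\mu$ directly; the third statement of Theorem 1 shows that the free choice of scheme is preserved. The constants of the construction are large, and we make no claim of practical efficiency.

Assumption (A1) cannot simply be deleted.

**Proposition 2.** *Suppose there is no noise and, for every $n$, the query grid is disjoint from all training grids. Then no regression rule is consistent on all laws with $\mathbb EY^2<\infty$, however fine the grids are.*

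## 6. Applications

### 6.1. Equispaced grids

**Corollary 1.** *Consider classification, or regression with $|Y|\le1$, and assume (A2). Let each training curve have $N_n$ equispaced points and noise level $\sigma_n$, and put $v_n=\sigma_n^2/N_n$. A rule consistent on a given light class, or on all laws, exists if and only if $N_n\to\infty$ and the corresponding condition of Table 1 holds.*

For example, take Gaussian noise, $N_n\to\infty$ and $v_n=e^{\sqrt{\log n}}$. Consistency is then possible on the class with $a_r=r\log(e+r)$, and impossible on the class with $a_r=r\log^2(e+r)$.

### 6.2. Irregular grids with bounded noise levels

Let $\overline\Delta_\tau$ be the largest gap between consecutive points of $\tau\cup\{0,1\}$.

**Corollary 2.** *Assume (A1) and $\sup_{n,i}\sigma_{n,i}<\infty$. For each noise model and each $a$, a rule consistent on $\mathcal P_a$ exists if and only if*
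$$\overline\Delta_{\tau_{n,0}}\to0\qquad\text{and}\qquad\#\{1\le i\le n:\overline\Delta_{\tau_{n,i}}\le\delta\}\to\infty\quad\text{for every }\delta>0.$$

The finely sampled curves may thus form a vanishing fraction of the learning set.

## 7. Conclusion

We have characterized the sampling designs under which learning from spline derivatives can reach the functional Bayes risk. In the cases treated, they are also the only designs under which any method can do so.

One combination is not fully settled: independent noise of unknown law, with unbounded levels and heavy tails, outside the setting of Theorem 3. There, Theorem 1 shows that the Case 2 condition is necessary and the Case 1 condition is sufficient.

## 8. Proofs

### 8.1. Proposition 1

Write $v_i=v_{n,i}(K)$, $w_i=w_c(v_i)$ and $S=\sum_{i=1}^nw_i$. Curves with $w_i=0$ are ignored. Suppose $T_i\in\mathbb R^q$ are independent and $w_i\,\mathbb E|T_i|_2^2\le C$. The weighted mean $\bar T=S^{-1}\sum_iw_iT_i$ then satisfies
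$$\mathbb E\|\bar T-\mathbb E\bar T\|_1\le\Big(qS^{-2}\sum_iw_i^2\,\mathbb E|T_i|_2^2\Big)^{1/2}\le(qC/S)^{1/2}.\tag{7}$$

**Case 1.** Take $K=4k^{16}$, $c=1/\gamma$, $T_i=\Gamma(\bar Z_i,Y_i)$ and $\tilde\mu=\bar T$. By (6), the bias is at most $2\epsilon+2\rho$. Inequality (7) holds with $C=1$, and we choose $M$ so that its right side is at most $\epsilon$.

**Case 2.** Take $K=4k^{16}$. Compose $G$, in each coordinate, with a continuous periodic function equal to the identity on $[-R,R]$. The Fejér means of the resulting map converge uniformly. They are averages of its values, so they are probability vectors. Hence there is a trigonometric polynomial
$$\pi(z)=\sum_{u\in U}\pi_ue^{\mathrm iu\cdot z}$$
which is a probability vector for **every** $z\in\mathbb R^k$, and which satisfies $\|\pi-G\|_1\le\epsilon$ on $[-R,R]^k$.

Given $(X_i,Y_i)$, the vector $\bar Z_i$ is Gaussian with mean $\bar X_i$. Its covariance $\Sigma_i$ is known and diagonal, with entries at most $v_i$. Define the real vector
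$$T_i=\Big(\sum_{u\in U}\pi_u\exp\big(\mathrm iu\cdot\bar Z_i+\tfrac12u^T\Sigma_iu\big)\Big)\otimes\delta_{[Y_i]}.$$
Then $\mathbb E(T_i|X_i,Y_i)=\pi(\bar X_i)\otimes\delta_{[Y_i]}$.

If $\|X_i\|\le R$, this conditional mean is within $2\epsilon$ of $\Gamma(X_i^{[k]},Y_i)$, by (4) and (5). Otherwise it is within $2$, since both are probability vectors. The bias of $\tilde\mu=\bar T$ is therefore at most $2\epsilon+2\rho$.

With $c=1+\max_{u\in U}|u|_2^2$, we have $|T_i|_2^2\le Ce^{cv_i}$, where $C$ depends only on $\pi$. Choose $M$ so that (7) is at most $\epsilon$.

**Case 3.** All $a_r$ are finite here. We first reduce the problem to estimating finitely many moments.

Let $\mathcal Y$ be the finite set of rounded responses. Let $\mathcal K$ be the set of laws $\nu$ on $\mathbb R^k\times\mathcal Y$ such that $\int|z|_\infty^r\,d\nu\le(Ra_r)^r$ for all $r$. It contains the law of $(X^{[k]},[Y])$. It is tight and weakly closed, hence compact. By uniform integrability, each moment
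$$\theta_{\alpha,y}(\nu)=\int z^\alpha\,\mathbf 1\{t=y\}\,d\nu(z,t),\qquad\alpha\in\{0,1,\dots\}^k,\ y\in\mathcal Y,$$
is continuous on $\mathcal K$.

We use the Denjoy–Carleman theorem in the following form (Hörmander, 1990, Theorem 1.3.8). Suppose that $(a_r)$ is positive and nondecreasing, that $\sum_r1/a_r=\infty$, and that $F\in C^\infty(\mathbb R)$ satisfies $\sup|F^{(r)}|\le C^{r+1}a_r^r$ for all $r\ge1$. If $F$ and all its derivatives vanish at $0$, then $F=0$.

Let $\nu,\nu'\in\mathcal K$ have the same moments. For $u\in\mathbb R^k$ and $y\in\mathcal Y$, put
$$F(s)=\int e^{\mathrm isu\cdot z}\,\mathbf 1\{t=y\}\,d(\nu-\nu')(z,t).$$
This function vanishes to infinite order at $0$, and $|F^{(r)}|\le2(|u|_1Ra_r)^r$. So $F=0$, and uniqueness of Fourier transforms gives $\nu=\nu'$.

The moments therefore separate the points of $\mathcal K$. The map $\nu\mapsto\int\Gamma\,d\nu$ is continuous. By the Stone–Weierstrass theorem, there are $D\ge1$ and a polynomial map $\Pi$ of the vector $\theta=(\theta_{\alpha,y})_{|\alpha|\le D,\,y\in\mathcal Y}$ such that
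$$\Big\|\Pi(\theta(\nu))-\int\Gamma\,d\nu\Big\|_1\le\epsilon\qquad(\nu\in\mathcal K).\tag{8}$$
The vectors $\theta(\nu)$ lie in the box $|\theta|_\infty\le(Ra_D)^D$. Let $\Lambda\ge1$ be a Lipschitz constant of $\Pi$ on this box, for the $\ell^1$ norms.

It remains to estimate the moment vector $\theta$ of $(X^{[k]},[Y])$. Let $K\ge\max(4k^{16},kD)$ be a multiple of $k$. Inside each $I_{k,j}$, choose $D$ consecutive $K$-cells, one of which contains $s_j$. Let $\bar Z_{i,j,1},\dots,\bar Z_{i,j,D}$ be the averages of the measurements of curve $i$ in these cells. Define $T_i$ by
$$T_{i,\alpha,y}=\mathbf 1\{[Y_i]=y\}\prod_{j=1}^k\prod_{l=1}^{\alpha_j}\bar Z_{i,j,l}.$$

Given $(X_i,Y_i)$, the factors are independent and have variance at most $v_i$. By (1), the conditional mean of $\bar Z_{i,j,l}$ is bounded in absolute value by $\|X_i\|$ and is within $\|X_i\|\sqrt{D/K}$ of $X_i(s_j)$. It follows that
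$$|\mathbb ET_{i,\alpha,y}-\theta_{\alpha,y}|\le D\sqrt{D/K}\,(Ra_D)^D,\qquad\mathbb ET_{i,\alpha,y}^2\le(1+v_i)^D\,\mathbb E(1+\|X\|^2)^D.$$
The last expectation is bounded in terms of $R$, $D$ and $a_{2D}$.

Take $c=D$. Choose $K$ so large that $\|\mathbb E\bar T-\theta\|_1\le\epsilon/\Lambda$. Then choose $M$ so that (7) is at most $\epsilon/\Lambda$. Clip $\bar T$ to the box, which cannot increase its distance to $\theta$, and apply $\Pi$ to obtain $\tilde\mu$. Together with (8), this gives $\mathbb E\|\tilde\mu-\mu\|_1\le3\epsilon$. ∎

### 8.2. Lemma 1

The inclusion $\mathcal H^m\to L^2[0,1]$ is continuous and injective. By the Lusin–Souslin theorem, $\eta$ extends to a Borel function on $L^2[0,1]$. Given $\delta>0$, choose a bounded continuous $f$ on that space with $\mathbb E(f(X)-\eta(X))^2\le\delta^2$. By bounded convergence,
$$\limsup_n\mathbb E\big(f(r_n(V_n))-\eta(X)\big)^2\le\delta^2.$$
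Conditional independence makes (2) valid for predictors based on $V_n$. In regression, $f(r_n(V_n))$ thus has limiting excess risk at most $\delta^2$. In classification, its sign has limiting excess risk at most $\delta$. Excess risks are nonnegative and $\delta$ is arbitrary. ∎

### 8.3. Theorem 1: sufficiency

Statement 3 implies statement 1. We show that statement 2 implies statement 3.

Under (A2) and (A3), every fixed level passes the test of Step 1 for large $n$. The selected level $k$ is deterministic and tends to infinity. In Case 3, any $P\in\mathcal P_a$ eventually satisfies (3) with $R=k^3$.

Let $\mu'=\mathbb E\,\Gamma(\bar Z_0,Y_0)$ be the law of $(W_0,[Y_0])$. Proposition 1 and (6) give $\mathbb E\|\tilde\mu-\mu'\|_1\le5\epsilon+4\rho$. We have $B^2\epsilon\le1/k$. We also have $B^2\rho\to0$: this is clear if $B=1$, and otherwise $B^2\rho\le\mathbb E\|X\|/k$, where $\mathbb E\|X\|<\infty$ by (A1). Hence
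$$B^2\,\mathbb E\|\tilde\mu-\mu'\|_1\to0.\tag{9}$$
The rest of the argument does not use (A1).

Since $\mathcal N$ is an $\epsilon$-net, $\|\hat\mu-\mu'\|_1\le2\|\tilde\mu-\mu'\|_1+\epsilon$. For predictions and responses in $[-B,B]$, the loss is at most $4B^2$. Replacing a law $\nu$ on $\mathcal F$ by $\nu'$ therefore changes the risk of any clipped predictor, and also the Bayes risk, by at most $4B^2\|\nu-\nu'\|_1$.

Clipping does not increase the loss for a rounded response, and the query is independent of the trained predictor. Conditioning on $\hat\mu$ and using the definition of $J$, we obtain
$$\mathbb E\,\mathrm{loss}(\phi_n^\psi,[Y_0])\le L^*(\mu')+\epsilon+8B^2\,\mathbb E\|\hat\mu-\mu'\|_1=L^*(\mu')+o(1).\tag{10}$$

Let $r_n(W_0)$ be the step function equal to $W_{0,j}$ on $I_{k,j}$. On the event $\|X_0\|\le k$,
$$\|r_n(W_0)-X_0\|_\infty\le k^{-1}+|\bar Z_0-X_0^{[k]}|_\infty+\|X_0\|k^{-1/2}.$$
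This tends to zero in probability, by (5) and $v_{n,0}(K)\le\gamma$. By Lemma 1, the Bayes risk of $(W_0,Y_0)$ tends to $L^*$.

In classification, (10) now proves the claim. In regression, $\mathbb E([Y]-Y)^2\to0$. By the triangle inequality in $L^2$, replacing $[Y_0]$ by $Y_0$ changes the square root of every risk by $o(1)$, uniformly over predictors. So (10) again gives $\limsup_nL(\phi_n^\psi)\le L^*$. The reverse inequality follows from (2). ∎

### 8.4. Theorem 1: necessity

We use the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6): for probability measures $\nu,\nu'$,
$$\int\min(d\nu,d\nu')\ge\tfrac12e^{-\mathrm{KL}(\nu,\nu')}.\tag{11}$$
Given $k$, fix smooth functions $0\le b_j\le1$ supported in the interior of $I_{k,j}$ and equal to $1$ at its midpoint $s_j$.

**Suppose that (A2) fails.** There are a cell $I_{k,j}$ and $v_*>0$ such that $v_*\,\#(\tau_{n,0}\cap I_{k,j})\le\sigma_{n,0}^2$ for infinitely many $n$. Let $Y$ be uniform on $\{-1,1\}$, let $X=Yb_j$, and let the noise be Gaussian. This law belongs to every $\mathcal P_a$, and $L^*=0$.

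For those $n$, the two conditional laws of $Z_0$ given $Y_0$ have divergence at most $2/v_*$. The learning set is independent of the query. By (11), every rule has risk at least $\frac14e^{-2/v_*}$, for either loss.

**Suppose that (A3) fails.** There are $k$ and $c$ such that $\sum_iw_c(v_i)$ is bounded along an infinite set of $n$, where now $v_i=v_{n,i}(k)$. We construct a response that depends on all $k$ cells at once, so that a curve is informative only if it is well measured in every cell.

Let $\xi_1,\dots,\xi_k$ be independent copies of a real variable $\xi$. Let $g:\mathbb R\to[-1,1]$ satisfy $\mathbb Eg(\xi)=0$ and $\mathbb Eg(\xi)^2>0$. Both are specified below and do not depend on $n$. Define laws $P_+$ and $P_-$, with $Y\in\{-1,1\}$, by
$$X=\sum_{j=1}^k\xi_jb_j,\qquad\mathbb E_\pm(Y|X)=\pm\eta(X),\qquad\eta(X)=\tfrac12\prod_{j=1}^kg(\xi_j).$$

For a training curve $i$, let $Z_{i,j}$ denote its measurements in $I_{k,j}$, and keep the notation $\xi_j$ for its coefficients. We will use the same noise under both laws, chosen so that the pairs $(\xi_j,Z_{i,j})$ are independent over $j$. Let $j(i)$ be a cell with the fewest points of $\tau_{n,i}$, and put
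$$\beta_i=\mathbb E\big|\mathbb E\big(g(\xi_{j(i)})\mid Z_{i,j(i)}\big)\big|\le1.$$
We claim that the choices can be made so that $P_\pm\in\mathcal P_a$ and
$$\beta_i\le Cw_c(v_i),\tag{12}$$
with $C$ independent of $n$ and $i$.

Assume this for now. The law of $Z_i$ is the same under $P_+$ and $P_-$, and $\mathbb E_\pm(Y_i|Z_i)=\pm h_i$, where
$$h_i=\tfrac12\prod_j\mathbb E(g(\xi_j)|Z_{i,j}).$$
Since $|h_i|\le1/2$, the divergence between the two laws of $(Z_i,Y_i)$ is
$$\mathbb E\Big[h_i\log\frac{1+h_i}{1-h_i}\Big]\le(\log3)\,\mathbb E|h_i|\le\beta_i.$$
By (12), the divergence between the two laws of the learning set is at most a constant $C'$ along the chosen $n$.

The pair $(X_0,Z_0)$ has the same law under $P_+$ and $P_-$. Whatever is predicted, the integrands in (2) for the two laws add up to at least $\eta(X_0)^2$. By (11), the two excess risks add up to at least $\frac12e^{-C'}\mathbb E\eta(X)^2>0$. This remains true if $X_0$ is revealed. No rule is therefore consistent for both laws.

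It remains to prove (12).

*Case 1.* Put $\delta=c^{-1/2}$. Let $\xi$ take the values $-\delta,0,\delta$ with probabilities $\frac14,\frac12,\frac14$. Set $g(0)=-1$ and $g(\pm\delta)=1$. The curves are bounded, so $P_\pm\in\mathcal P_a$.

If $cv_i\le1$, use no noise; then $\beta_i\le1=w_c(v_i)$. If $v_i=\infty$, use no noise either; cell $j(i)$ is empty, so $\beta_i=0$.

Otherwise, write $j=j(i)$. When $X_i(s_j)=0$, add the noise $\pm\delta\,(b_j(t))_{t\in\tau_{n,i}}$, with a single fair random sign. When $X_i(s_j)\ne0$, add nothing. This noise is centred, and its covariance is at most
$$\delta^2\,\#(\tau_{n,i}\cap I_{k,j})\,\mathrm{Id}\preceq\sigma_{n,i}^2\mathrm{Id}.$$
Given either value of $g(\xi_j)$, the vector $Z_{i,j}$ is the sampled function $\pm\delta b_j$ with a fair sign. Hence $\beta_i=0$.

*Reduction for Cases 2 and 3.* Use Gaussian noise. If $b_{j(i)}$ vanishes on the grid, then $\beta_i=0$. If $v_i=0$, then (12) is trivial. Otherwise, a sufficient statistic for $\xi_{j(i)}$ is $\xi_{j(i)}+s\zeta$, where $\zeta$ is an independent standard normal variable and
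$$s^2=\frac{\sigma_{n,i}^2}{\sum_{t\in\tau_{n,i}}b_{j(i)}(t)^2}\ge v_i.$$
Let $\varphi_s$ be the $\mathcal N(0,s^2)$ density, and let $q$ be the signed measure $g(x)\,\mathbb P(\xi\in dx)$. Bayes' formula gives
$$\beta_i=\|q*\varphi_s\|_{L^1}.$$

*Case 3.* Choose an integer $r\ge2c$. Let $\xi$ be binomial with parameters $r$ and $1/2$, and let $g(l)=(-1)^l$ on the integers. Again the curves are bounded. Up to sign, $q*\varphi_s$ is $2^{-r}$ times an $r$-th finite difference of $\varphi_s$ with unit step. Consequently
$$\beta_i\le\min\big(1,\|\varphi_s^{(r)}\|_{L^1}\big)=\min\big(1,s^{-r}\|\varphi_1^{(r)}\|_{L^1}\big)\le C(1+v_i)^{-c}.$$
Gaussian noise is also independent noise, so this covers both models of Case 3.

*Case 2.* We use the classical product construction of non-quasi-analytic functions (see Hörmander, 1990, Section 1.3). Write $\operatorname{sinc}x=(\sin x)/x$. Let $\xi$ have the density
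$$p(x)=C_0\operatorname{sinc}^2(x)\prod_{l\ge1}\operatorname{sinc}^2(x/a_l),$$
where a factor with $a_l=\infty$ equals $1$. Since $\sum_l1/a_l<\infty$, the product converges and is positive near $0$, so the normalizing constant $C_0$ exists.

Whenever $a_r<\infty$,
$$|x|^rp(x)\le C_0\operatorname{sinc}^2(x)\prod_{l\le r}|x\operatorname{sinc}(x/a_l)|\le C_0\,a_r^r\operatorname{sinc}^2(x).$$
Minkowski's inequality then gives $P_\pm\in\mathcal P_a$.

The Fourier transform of every partial product is supported in $[-A,A]$, where $A=2+2\sum_l1/a_l$. The partial products converge in $L^1$, so the same holds for $p$.

Put $\omega_0=\sqrt{2(c+1)}$ and $g(x)=\cos((A+\omega_0+1)x)$. The Fourier transform of $q=pg$ has compact support in $\{|\omega|\ge\omega_0+1\}$. In particular, $\mathbb Eg(\xi)=0$. Also $\mathbb Eg(\xi)^2>0$, since $\xi$ has a density.

Choose a smooth function $\chi$, compactly supported in $\{|\omega|\ge\omega_0\}$ and equal to $1$ on the support of that transform. Let $f_s$ be the inverse Fourier transform of $H_s(\omega)=\chi(\omega)e^{-s^2\omega^2/2}$. Then $q*\varphi_s=q*f_s$ and $\|q\|_{L^1}\le1$. By the Cauchy–Schwarz inequality with weight $1+x^2$ and Plancherel's theorem,
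$$\beta_i\le\|f_s\|_{L^1}\le C_1\big(\|H_s\|_{L^2}+\|H_s'\|_{L^2}\big)\le C_2(1+s^2)e^{-(c+1)s^2}\le C_2e^{-cv_i}.$$
This proves (12) and completes the proof of Theorem 1. ∎

### 8.5. Theorem 2

Since $\mathbf Q_d$ is invertible, the inner limit in statement 2 is the Bayes risk of $(Z_0,Y_0)$ at stage $d$. If statement 1 fails, the first example of Section 8.4 therefore refutes statement 2. It also refutes statement 3, with $d_n=d$ at sample size $n=d$.

Suppose statement 1 holds. Choose $k_d\to\infty$ so slowly that $k_dv_d(k_d)\to0$. By (1) and (5), with $K=k=k_d$, the step function of cell averages converges uniformly to $X_0$ in probability. Lemma 1 gives statement 2.

For statement 3, note that (A2) and the Case 1 form of (A3) hold along any $d_n\to\infty$. At the selected level, all weights equal $1$. The vectors $\Gamma(\bar Z_i,Y_i)$, $0\le i\le n$, are identically distributed, so $\mathbb E\tilde\mu=\mu'$ exactly. By (7), $\mathbb E\|\tilde\mu-\mu'\|_1\le\epsilon$. Thus (9) holds without a tail assumption, and the rest of Section 8.3 applies. ∎

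### 8.6. Theorem 3

Sufficiency follows from Case 1 of Theorem 1. The necessity of (A2) was proved in Section 8.4. For the remaining condition we use a diagonal construction of the kind familiar from slow-convergence results (Devroye et al., 1996, Chapter 7).

Suppose $v_{n,1}(k)\not\to0$ for some $k$. There are a cell $I_{k,j}$, a number $v_*>0$ and an infinite set $\mathcal S$ such that
$$v_*N_n\le\sigma_{n,1}^2\quad(n\in\mathcal S),\qquad\text{where }N_n=\#(\tau_{n,1}\cap I_{k,j}).$$
Write $b=b_j$. Suppose that a consistent rule exists, and let $\phi_n(0)$ be its prediction when $Z_0$ is the zero vector. The query is noiseless throughout.

Start with $n_0=1$ and $P_0=\frac34\delta_{(0,1)}+\frac14\delta_{(0,-1)}$. Suppose that $n_{l-1}$ and a finitely supported law $P_{l-1}$ have been constructed. Put
$$\kappa_l=2^{-l-3}/n_{l-1}.\tag{13}$$
Choose $0<\delta_l\le\sqrt{\kappa_lv_*}$ such that $P_{l-1}(X=\delta_lb)=0$. Obtain $P_l'$ from $P_{l-1}$ by moving the atom $(0,1)$ to $(\delta_lb,1)$.

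For $n\in\mathcal S$, let a training curve equal to $\delta_lb$ be measured as
$$Z(t)=\delta_lb(t)\,U_t/p,\qquad p=\kappa_l/\max(N_n,1),$$
where the $U_t$ are independent Bernoulli variables with parameter $p$. All other measurements are exact.

The errors are independent and centred. They vanish outside the cell, and inside it their variance is at most $\delta_l^2N_n/\kappa_l\le\sigma_{n,1}^2$. So this noise is allowed. Moreover, $\mathbb P(Z\ne0)\le\kappa_l$.

Under $P_l'$, the zero curve has probability $1/4$ and always has label $-1$. By consistency, there is $n_l\in\mathcal S$, larger than $n_{l-1}$, such that $\mathbb P(\phi_{n_l}(0)<0)\ge1/2$ under $P_l'$ with this noise.

Fix a linear interpolation operator from $\mathbb R^{\tau_{n_l,1}}$ to $\mathcal H^m$. Obtain $P_l$ from $P_{l-1}$ by replacing the curve in the atom $(0,1)$ by the interpolant of the random vector $Z$ at sample size $n_l$. The law $P_l$ is finitely supported, and a mass of at most $\kappa_l$ has moved. At sample size $n_l$, a noiseless learning set from $P_l$ has the same law as the noisy learning set from $P_l'$.

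By (13), the laws $P_l$ converge in total variation to a law $P$, with $\mathrm{TV}(P,P_l)\le1/(4n_l)$. Under $P$ and without noise, it follows that
$$\mathbb P(\phi_{n_l}(0)<0)\ge1/4\qquad\text{for all }l.$$
But $P$ gives mass at least $5/8$ to $(0,1)$ and mass $1/4$ to $(0,-1)$, so $\eta(0)>0$. By (2), the excess risk does not tend to zero, a contradiction. ∎

### 8.7. Proposition 2

Suppose that a consistent rule exists. Start with $n_0=1$ and $P_0=\delta_{(0,0)}$. At step $l\ge1$, define $\kappa_l$ by (13) and put $y_l=\kappa_l^{-1/2}$. Obtain $P_l'$ from $P_{l-1}$ by moving mass $2^{-l}\kappa_l$ from $(0,0)$ to the constant curve $l$ with response $y_l$.

By consistency under $P_l'$, there is $n_l>n_{l-1}$ at which the prediction for the query vector $(l,\dots,l)$ is at least $y_l/2$ with probability at least $1/2$.

Choose a nonconstant $x_l\in\mathcal H^m$ that equals $l$ on $\tau_{n_l,0}$ and vanishes on all training grids at sample size $n_l$. Obtain $P_l$ from $P_l'$ by moving mass $\kappa_l$ from $(0,0)$ to $(x_l,0)$. This does not change the law of the learning set at sample size $n_l$.

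The laws $P_l$ converge to a law $P$ with $\mathrm{TV}(P,P_l)\le1/(4n_l)$. Under $P$, the response is a function of the curve, so $L^*=0$. Also $\mathbb EY^2=\sum_l2^{-l}=1$. The atom $x_l$ alone contributes at least $\kappa_l\cdot\frac14\cdot y_l^2/4=1/16$ to the risk at sample size $n_l$, a contradiction. ∎

### 8.8. Corollaries 1 and 2

For Corollary 1, suppose first that $N_n\not\to\infty$. Then $v_{n,1}(k)=\infty$ infinitely often for some $k$, and the necessary conditions of Theorems 1 and 3 fail.

If $N_n\to\infty$, then $v_{n,1}(k)=(1+o(1))kv_n$ for each $k$. Condition (A3) becomes $n\,w_c(v_n)\to\infty$ for every $c>0$. In Cases 1, 2 and 3, this means respectively $v_n\to0$, $v_n=o(\log n)$ and $\log(1+v_n)=o(\log n)$. Theorem 3 supplies the remaining entry of Table 1.

For Corollary 2, a grid with $\overline\Delta_\tau\le\delta$ has at least $1/(k\delta)-1$ points in each $k$-cell. Since the noise levels are bounded, the stated conditions imply (A2) and the Case 1 form of (A3). They are therefore sufficient in every model.

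Conversely, every model contains Gaussian noise, and every class contains the laws of bounded curves. So (A2) and the Case 3 form of (A3) are necessary. Now $w_c(v)\le\mathbf 1\{v<\infty\}$, and $v_{n,i}(k)<\infty$ implies $\overline\Delta_{\tau_{n,i}}\le2/k$. The stated conditions follow. ∎
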